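# The statistical cost of avoiding the log-determinant in convex multivariate regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian multivariate regression with $q$ responses, the negative log-likelihood is convex in the natural parameters but contains a $q\times q$ log-determinant. It is often replaced by a cheaper convex loss, such as the pseudo-likelihood or the D-trace loss. We determine how much worst-case efficiency any such replacement must lose. We consider all losses that are averaged over observations, convex in the natural parameters and Fisher consistent, subject to mild regularity. Suppose that the loss can be written as a convex program with $N$ constraints, each a convex condition on $k$ affine forms or a linear matrix inequality of order $k$. If $\log^2(qN)(k\log q+\log N)=o(q)$, then for each fixed $\kappa>1$ there is a sparse model, with error condition number $\kappa$, in which the large-sample efficiency of the loss is at most $(1+o(1))\,4\kappa/(1+\kappa)^2$. The D-trace loss attains this constant over all sparse models that leave the rows of the active covariates unrestricted. For small losses that are quadratic in the residuals and weight the responses equally, we also show that the total Kullback–Leibler error of the oracle precision estimate can exceed that of maximum likelihood by a factor of order $\kappa$.

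## 1 Introduction

*Multivariate linear regression* relates $q$ responses to $p$ covariates through a coefficient matrix $C$ and an error precision matrix $\Omega$. With Gaussian errors, the negative log-likelihood is convex in $(B,\Omega)=(C\Omega,\Omega)$ [Sohn and Kim, 2012, Wytock and Kolter, 2013, Zhu, 2020]. The remaining computational obstacle is the term $\log\det\Omega$, which couples all the responses.

Zhu [2020] showed that two losses without this term are convex in the same parameterization: the pseudo-likelihood [Besag, 1975] and the D-trace loss [Zhang and Zou, 2014], which is Gaussian score matching [Hyvärinen, 2005]. The three losses performed similarly in the simulations of that paper, and the cheap ones were recommended for large problems. This leaves a basic question. Is there a convex loss that is as simple as these two and as efficient as the likelihood? If not, which simple loss is best?

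Earlier work treats particular losses or particular constructions. Besag [1977] computed the efficiency of pseudo-likelihood for lattice models. Forbes and Lauritzen [2015] and Roycraft and Rajaratnam [2023] studied the existence of score matching and pseudo-likelihood estimates. Koehler et al. [2023] related the efficiency of score matching to isoperimetry, and Qin and Risteski [2024] used this connection to design better losses from faster Markov processes. Composite likelihoods [Lindsay, 1988] give a hierarchy between pseudo-likelihood and likelihood. These results leave room for a better-designed cheap loss. We know of no earlier efficiency bound that covers all convex losses of a given complexity.

In this article we prove such a bound, measuring complexity by the size of a convex program that represents the loss. There are three contributions.

First, every regular convex Fisher-consistent loss has a monotonicity property that forces it to contain an outer approximation of the positive semidefinite cone (Theorem 1).

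Second, no small loss improves by a fixed factor on the worst-case efficiency of the D-trace loss, over sparse models with a given condition number and unrestricted active rows (Theorem 2). With polynomially many constraints, an improvement needs a constraint of order at least $cq/\log^3q$, nearly that of the likelihood. With constraints of bounded order, as in linear, quadratic and second-order cone programming, it needs $\exp(cq^{1/3})$ of them.

Third, for equally weighted quadratic losses, the gap appears in the row-sparse model and the error criterion of Zhu [2020] (Theorem 3).

Efficiency is meant throughout in the classical sense, with $n\to\infty$ for each given problem.

The geometric step uses established ideas from the theory of extended formulations. We factor valid inequalities as in Yannakakis [1991] and Gouveia et al. [2013], and discard peaked factors as in Chan et al. [2016]. We then apply hypercontractivity, as Fawzi [2021] and Song and Parrilo [2023] did to limit approximations of the semidefinite cone. Our Lemma 2 is a variant of their results. The connection with statistical efficiency is the new element.

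Section 2 defines the losses and their efficiency, and Section 3 defines their size. The efficiency bounds are in Section 4, and Section 5 discusses their scope. All proofs are in the supplementary material.

## 2 Models

We observe independent copies $(x_i,y_i)$, $i=1,\dots,n$, of
$$y=C^\top x+r,\qquad r\sim N(0,\Sigma),\qquad \Sigma=\Omega^{-1}.$$
The covariate $x$ is independent of $r$. Its distribution, the *design*, has finite support spanning $\mathbb R^p$. True values carry a superscript $0$.

We write $\mathbb S^q$ for the symmetric matrices and $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For random variables, $\|\cdot\|_t$ is the $L^t$ norm.

### 2.1 Convex formulations

Let $\Theta=\{(b,\Omega):b\in\mathbb R^q,\ \Omega\succ0\}$, and let $P_\theta=N(\Omega^{-1}b,\Omega^{-1})$ for $\theta=(b,\Omega)$. We study criteria of the form
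$$L_n(B,\Omega)=\frac1n\sum_{i=1}^n\ell(y_i;B^\top x_i,\Omega).\tag{1}$$
A measurable loss $\ell:\mathbb R^q\times\Theta\to\mathbb R$ is a *convex formulation* if it satisfies the following assumptions.

**Assumption (A1).** For each $y$, $\ell(y;\cdot)$ is convex. For each $\theta$, there is a constant $c$ such that $|\ell(y;\theta)|\le ce^{c\|y\|}$ for all $y$.

**Assumption (A2).** For each $\theta^0\in\Theta$, the risk $\theta\mapsto\mathbb E_{\theta^0}\ell(y;\theta)$ is minimized at $\theta^0$, and is twice differentiable there with a positive definite Hessian.

The loss need not be smooth, quadratic, symmetric in the responses, or a function of the residual. With $g=\Omega y-b$, the three losses of Zhu [2020] are
$$\ell^{\rm ML}=\tfrac12g^\top\Omega^{-1}g-\tfrac12\log\det\Omega,\qquad
\ell^{\rm Pseudo}=\tfrac12\sum_{j}\Big(\frac{g_j^2}{\omega_{jj}}-\log\omega_{jj}\Big),\qquad
\ell^{\rm Dtrace}=\tfrac12\|g\|^2-\operatorname{Tr}\Omega .$$

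### 2.2 Efficiency in sparse models

A *sparse model* $\mathcal M$ is a linear space of pairs $(B,\Omega)$ that contains the truth and is obtained by setting some entries of $B$, and some off-diagonal entries of $\Omega$, to zero. It is *row-complete* if every nonzero row of $B^0$ is left entirely free. The oracle model of Zhu [2020] is row-complete. It remains so if we add candidate effects of an inactive covariate on individual responses.

For $v\in\mathcal M$, let $\psi_v(x,y)$ and $s_v(x,y)$ be the derivatives of the loss and of the log-density at the truth in direction $v$. Define bilinear forms on $\mathcal M$ by
$$V(v,w)=\mathbb E\psi_v\psi_w,\qquad F(v,w)=\mathbb Es_vs_w,\qquad J(v,w)=-\mathbb E\psi_vs_w .$$
By Lemma 1 in the supplement, $J$ is the Hessian of the population risk.

The minimizer of a convex empirical risk is asymptotically normal, with the sandwich covariance, when its subgradients are square integrable near the truth and the population Hessian is positive definite [Haberman, 1989, Niemiro, 1992]. The minimizer of (1) over $\mathcal M$ therefore has asymptotic covariance $J^{-1}VJ^{-1}/n$, against $F^{-1}/n$ for maximum likelihood. Its *efficiency* is
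$$\operatorname{eff}(\ell,\mathcal M)=\min_{a\ne0}\frac{\langle a,F^{-1}a\rangle}{\langle a,J^{-1}VJ^{-1}a\rangle}
=\min_{0\ne v\in\mathcal M}\frac{\|\Pi\psi_v\|_2^2}{\|\psi_v\|_2^2},\tag{2}$$
where $\Pi$ is the orthogonal projection onto the scores $\{s_w:w\in\mathcal M\}$. The second expression follows by putting $a=Jv$.

### 2.3 A property of all convex formulations

For $M\succeq0$, moving $\theta$ in the direction $(My,M)$ concentrates $P_\theta$ toward the point $y$. Let
$$\mathcal K_y=\big\{M\in\mathbb S^q:\ \ell(y;\theta+\tau(My,M))\le\ell(y;\theta)\text{ whenever }\tau\ge0\text{ and both points lie in }\Theta\big\}.$$
Where $\ell(y;\cdot)$ is differentiable, put
$$\beta=\nabla_b\ell,\qquad A=-\nabla_\Omega\ell-\tfrac12(\beta y^\top+y\beta^\top).$$
Then, for every direction $(\dot b,\Delta)$,
$$\langle\nabla\ell,(\dot b,\Delta)\rangle=\beta^\top(\dot b-\Delta y)-\langle A,\Delta\rangle.\tag{3}$$

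**Theorem 1.** *Let $\ell$ be a convex formulation. For almost every $y$, the set $\mathcal K_y$ contains all positive semidefinite matrices. For every $\theta$, we have $A\succeq0$ for almost every $y$, and*
$$\mathbb E_\theta A=-\mathbb E_\theta[\beta y^\top]=H(\theta),\tag{4}$$
*where $H(\theta)\succ0$ is the Hessian in $b$ of the risk under $P_\theta$, evaluated at $\theta$.*

For $f(y)=\dot b^\top y-\frac12y^\top\Delta y$, the right side of (3) is $\beta^\top\nabla f+\langle A,\nabla^2f\rangle$. So the estimating equations of every convex formulation arise by applying a diffusion operator to the sufficient statistics. Baddeley [2000] and Qin and Risteski [2024] construct estimators from Markov generators. Here the diffusion form is a consequence of convexity and consistency.

## 3 Computation

### 3.1 The size of a formulation

A *program of size $(k,N)$* has finitely many real variables, any number of affine equations, and at most $N$ further constraints. Each of these requires one of the following:

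1. at most $k$ affine forms in the variables lie jointly in a given convex set;
2. a symmetric matrix of order at most $k$, affine in the variables, is positive semidefinite.

The loss $\ell$ has *size $(k,N)$* if, for every $y$, there is such a program in variables $(\theta,t,\zeta)$ with
$$\ell(y;\theta)=\inf\{t:(\theta,t,\zeta)\text{ is feasible}\}\qquad\text{for all }\theta\in\Theta.\tag{5}$$
The program may depend on $y$ in any way, and the auxiliary vector $\zeta$ may have any length. The program need not enforce $\Omega\succ0$.

### 3.2 Examples

The D-trace loss has size $(2,q)$ and the pseudo-likelihood has size $(3,q)$. A second-order cone can be decomposed into three-dimensional ones. Hence any loss with a linear, quadratic, second-order cone or exponential cone representation of polynomial size has size $(3,q^{O(1)})$.

A log-determinant of order $m$ can be represented by one matrix inequality of order $2m$ and $m$ scalar logarithms [Ben-Tal and Nemirovski, 2001]. A composite conditional likelihood with $N'$ blocks of $m$ responses thus has size $(2m,(m+2)N')$. The full likelihood has size $(2q,q+2)$.

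## 4 Theory

Write
$$e(\kappa)=\frac{4\kappa}{(1+\kappa)^2}.$$
We begin with the guarantee for the D-trace loss. It follows from the Kantorovich inequality, as does the classical bound for least squares with correlated errors [Watson, 1955].

**Proposition 1.** *If $\Omega^0$ has condition number at most $\kappa$, then $\operatorname{eff}(\ell^{\rm Dtrace},\mathcal M)\ge e(\kappa)$ in every row-complete sparse model. In every sparse model, $\operatorname{eff}(\ell^{\rm Dtrace},\mathcal M)\ge e(2\kappa)\ge e(\kappa)/2$.*

Our main result is that no small formulation has a materially better guarantee.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $\ell$ be a convex formulation of size $(k,N)$, let $\kappa>1$ and $0<\epsilon\le1$, and let $d$ be an integer with $2\le d\le q/2$ and*
$$d\ge c_0\,\epsilon^{-2}\log^2(dN)\,\{k\log d+\log(\kappa N)\}.\tag{6}$$
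*Then there are a design with $p=2$, a truth $(B^0,\Omega^0)$ and a row-complete sparse model $\mathcal M$ such that $\Omega^0$ has condition number $\kappa$, its graph has maximum degree at most $d$, and*
$$\operatorname{eff}(\ell,\mathcal M)<(1+\epsilon)\,e(\kappa).\tag{7}$$
*After an arbitrarily small change of $B^0$, which gives up row-completeness, (7) also holds with $\mathcal M$ equal to the exact support of the truth.*

Let $\operatorname{eff}_\kappa(\ell)$ be the infimum of (2) over all designs, truths with condition number at most $\kappa$, and row-complete sparse models. Taking $d=\lfloor q/2\rfloor$ gives the optimal constant.

**Corollary 1.** *Fix $\kappa>1$. Let $q\to\infty$ with $k\ge2$, $N\ge q$ and $\log^2(qN)(k\log q+\log N)=o(q)$. Then*
$$\sup\{\operatorname{eff}_\kappa(\ell):\ell\text{ is a convex formulation of size }(k,N)\}\longrightarrow\frac{4\kappa}{(1+\kappa)^2},$$
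*and the D-trace loss attains the limit.*

For fixed $\epsilon$ and $\kappa$, a loss with $\operatorname{eff}_\kappa(\ell)\ge(1+\epsilon)e(\kappa)$ must violate (6) at $d=\lfloor q/2\rfloor$. If $N$ is polynomial in $q$, this forces $k\gtrsim q/\log^3q$. That bound is sharp up to the logarithm, because the likelihood has $k=2q$ and efficiency one. If $k$ is bounded, it forces $\log N\gtrsim q^{1/3}$. When $k$ is bounded and $N$ is polynomial, graphs of degree $O(\log^3q)$ already give (7).

The mechanism is as follows. Efficiency for a single coefficient requires a column of $H(\theta)$ to be aligned with the corresponding column of $\Sigma$. By Theorem 1, $H(\theta)$ is an average of matrices that have nonnegative inner product with every element of $\mathcal K_y$. For a small program, $\mathcal K_y$ is much larger than the semidefinite cone, and the resulting restrictions prevent $H(\theta)$ from following $\Sigma$.

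Theorem 2 uses zero restrictions on individual entries of $B$. We next turn to the oracle model of Zhu [2020], in which the active rows of $B$ are free, the other rows are zero, and $\Omega$ is restricted to its true graph. Accuracy is measured there by
$$\operatorname{Error}(\widehat\Omega)=\operatorname{Tr}(\widehat\Omega\Sigma^0)-\log\det(\widehat\Omega\Sigma^0)-q .$$
Let $\mathcal R(\ell)$ be the mean of the limiting distribution of $n\operatorname{Error}(\widehat\Omega)$, and let $\nu$ be the number of free parameters of $\Omega$. Then $\mathcal R(\ell^{\rm ML})=\nu$. By Proposition 1, $\mathcal R(\ell^{\rm Dtrace})\le\nu/e(\kappa)\le\kappa\nu$.

Call a formulation *quadratic* if
$$\ell=\tfrac12g^\top H(\Omega)g+\phi(\Omega)$$
with $H$ symmetric and $H,\phi$ continuously differentiable. Call it *equally weighted* if $H(I)$ is a multiple of $I$. All three losses of Section 2.1 have both properties.

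**Theorem 3.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $\ell$ be an equally weighted quadratic convex formulation of size $(k,N)$. Let $d$ be three times a power of two, with $d^3\le q$ and*
$$d\ge c_1\log^2(qN)\,(k\log q+\log N)^2.\tag{8}$$
*For every $\kappa>1$, there is an $\Omega^0$ with condition number $\kappa$ and maximum degree $d$ such that, for every design and every $C^0$,*
$$\mathcal R(\ell)\ge c_2\,\kappa\,\mathcal R(\ell^{\rm ML}).$$

All nonzero partial correlations in this example have the same magnitude, so the gap is not caused by weak edges.

## 5 Discussions

Among small convex formulations, the D-trace loss is already optimal in the worst case, in the sense of Corollary 1. Its cost is modest when the errors are well conditioned. For the chain graph in the simulations of Zhu [2020], $\kappa<7$, so Proposition 1 bounds the asymptotic variance inflation of the oracle estimator by $2.3$. The cost grows linearly in $\kappa$, and using somewhat larger blocks or a more elaborate conic program does not reduce it in the worst case.

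The results have three limits. They concern large-sample variances of estimators restricted to a correct model, and are not finite-sample bounds for penalized estimators. Size describes the structure of a program and is not a bound on running time. Finally, the loss is fixed before the data are seen. The weighted loss $\frac12g^\top Wg-\operatorname{Tr}(W\Omega)$ is efficient in row-complete models when $W=\Sigma^0$, and two-step procedures that estimate $W$ fall outside (1).

We do not know whether the exponent $1/3$ is optimal, or whether Theorem 3 holds for all convex formulations.

## References

A. Baddeley. Time-invariance estimating equations. *Bernoulli*, 6, 2000.

A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.

J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 24, 1975.

J. Besag. Efficiency of pseudolikelihood estimation for simple Gaussian fields. *Biometrika*, 64, 1977.

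S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *J. ACM*, 63, 2016.

H. Fawzi. On polyhedral approximations of the positive semidefinite cone. *Math. Oper. Res.*, 46, 2021.

P. Forbes and S. Lauritzen. Linear estimating equations for exponential families with application to Gaussian linear concentration models. *Linear Algebra Appl.*, 473, 2015.

J. Gouveia, P. Parrilo, and R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38, 2013.

S. Haberman. Concavity and estimation. *Ann. Statist.*, 17, 1989.

H. Huang. Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. *Ann. Math.*, 190, 2019.

A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 6, 2005.

F. Koehler, A. Heckett, and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.

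B. Lindsay. Composite likelihood methods. *Contemp. Math.*, 80, 1988.

W. Niemiro. Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.*, 20, 1992.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Y. Qin and A. Risteski. Fit like you sample: sample-efficient generalized score matching from fast mixing diffusions. *COLT*, 2024.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

B. Roycraft and B. Rajaratnam. Pseudo-likelihood estimators for graphical models: existence and uniqueness. arXiv:2311.15528, 2023.

K.-A. Sohn and S. Kim. Joint estimation of structured sparsity and output structure in multiple-output regression via inverse-covariance regularization. *AISTATS*, 2012.

D. Song and P. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. *Math. Program.*, 198, 2023.

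G. S. Watson. Serial correlation in regression analysis I. *Biometrika*, 42, 1955.

M. Wytock and Z. Kolter. Sparse Gaussian conditional random fields: algorithms, theory, and application to energy forecasting. *ICML*, 2013.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 43, 1991.

T. Zhang and H. Zou. Sparse precision matrix estimation via lasso penalized D-trace loss. *Biometrika*, 101, 2014.

Y. Zhu. A convex optimization formulation for multivariate regression. *NeurIPS*, 2020.

# Supplementary Material

We prove the results of the main text in order. The four lemmas are proved at the end.

We use hypercontractivity in the following form [O'Donnell, 2014, Chapters 9 and 11]. If $f$ is a polynomial of degree at most two in independent uniform signs, or in Gaussian variables, then
$$\|f\|_t\le(t-1)\|f\|_2\qquad(t\ge2).\tag{S1}$$

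## Proof of Theorem 1

**Lemma 1.** *Let $\ell$ be a convex formulation. For each $\theta$, the gradient $\nabla\ell(y;\theta)$ exists for almost every $y$ and has mean zero under $P_\theta$. Subgradients are bounded by $ce^{c\|y\|}$, locally uniformly in $\theta$. The Hessian in (A2) is the form $-\mathbb E\psi_vs_w$. For a fixed design and model, $J$, $V$ and $F$ are continuous in the truth.*

The score for $b$ is $y-\mathbb E_\theta y$, and $\mathbb E_\theta\nabla\ell=0$. Hence (4) follows from Lemma 1.

Fix $\theta$, and let $\xi(y)=\nabla\ell(y;\theta)$. For every $\theta'\in\Theta$, convexity and (A2) give
$$\mathbb E_{\theta'}\langle\xi(y),\theta'-\theta\rangle\le\mathbb E_{\theta'}[\ell(y;\theta')-\ell(y;\theta)]\le0.\tag{S2}$$
Fix $M\succ0$, $y_0\in\mathbb R^q$ and $\sigma>0$. For large $\tau$, draw
$$\mu\sim N\big(y_0,\sigma^2I-(\tau M)^{-1}\big),\qquad\theta'=(\tau M\mu,\tau M),\qquad y\mid\mu\sim P_{\theta'} .$$
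Marginally $y\sim N(y_0,\sigma^2I)$, which does not depend on $\tau$. Moreover,
$$\mathbb E[\theta'\mid y]=\tau(My,M)-\big(\sigma^{-2}(y-y_0),0\big).$$
Average (S2) over $\mu$, divide by $\tau$, and let $\tau\to\infty$. By (3), $\langle\xi(y),(My,M)\rangle=-\langle A(y),M\rangle$, so we obtain
$$\mathbb E_{y\sim N(y_0,\sigma^2I)}\langle A(y),M\rangle\ge0 .$$
This holds for all $y_0$ and $\sigma$. Gaussian mollifications of a function of exponential growth converge to it locally in $L^1$. Hence $\langle A(y),M\rangle\ge0$ almost everywhere. Using countably many $M$ gives $A(y)\succeq0$ almost everywhere.

Outside a single null set of $y$, this conclusion holds for all $\theta$ in a countable dense subset of $\Theta$. For such $\theta$, $M\succeq0$ and $\tau\ge0$, the subgradient inequality gives
$$\ell(y;\theta-\tau(My,M))\ge\ell(y;\theta)+\tau\langle A,M\rangle\ge\ell(y;\theta),$$
provided the first point lies in $\Theta$. By continuity the outer inequality extends to all $\theta$. Thus $M\in\mathcal K_y$. ∎

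## Proof of Proposition 1

For $v=(\dot B,\Delta)$, put $u=(\dot B-C^0\Delta)^\top x$. Work in an eigenbasis of $\Omega^0$, with eigenvalues $\omega_i$. Differentiation gives
$$s_v=\sum_iu_ir_i-\frac12\sum_{i,j}\Delta_{ij}(r_ir_j-\mathbb Er_ir_j),$$
$$-\psi_v=\sum_i\omega_iu_ir_i-\frac12\sum_{i,j}(\omega_i+\omega_j)\Delta_{ij}(r_ir_j-\mathbb Er_ir_j).$$
The linear terms, together with the quadratic terms indexed by $i\le j$, are mutually orthogonal.

The Kantorovich inequality states that $(\sum p_it_i)^2\ge e(K)\sum p_i\sum p_it_i^2$ when $p_i\ge0$ and the $t_i$ are positive with ratios at most $K$. The multipliers $\omega_i$ and $\omega_i+\omega_j$ have ratios at most $2\kappa$. So the squared correlation of $\psi_v$ and $s_v$ is at least $e(2\kappa)$, and (2) gives the second claim.

If $\mathcal M$ is row-complete, it contains $(C^0\Delta,\Delta)$ whenever it contains $(\dot B,\Delta)$. It is then the direct sum of its directions with $\Delta=0$ and its directions with $u=0$. For the former, $\psi_v$ and $s_v$ are odd in $r$, and for the latter they are even. Hence $J,V,F$ are block diagonal. Within each block the multipliers have ratios at most $\kappa$, which gives the first claim. ∎

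## Proof of Theorem 2

We first state three lemmas.

**Lemma 2.** *Let $m\ge2$, and let $Q\subseteq\mathbb S^m$ be a projection of the feasible set of a program of size $(k,N)$. Suppose that $ww^\top\in Q$ for all $w\in\{\pm1\}^m$. Let $Z$ be a random element of $\mathbb S^m$ with zero diagonal and $\|Z\|\le m$. Put $R=N(k+1)m^4$ and*
$$\delta_N=N(20m^2)^{k+1}\sup_{G\in\mathbb S^m,\ \|G\|_F\le4\log R}\mathbb P\big(|\langle Z,G\rangle|>\tfrac14\big).$$
*With probability at least $1-\delta_N$, both $I+Z$ and $I-Z$ lie in the closure of $Q$.*

We identify $\mathbb S^m$ with the upper left block of $\mathbb S^q$, and write $I_m$ for the identity of this block.

**Lemma 3.** *Let $\ell$ be a convex formulation of size $(k,N)$, let $2\le m\le q$, and let $Z$ be as in Lemma 2. For almost every $y$, both $I_m+Z$ and $I_m-Z$ belong to $\mathcal K_y$ with probability at least $1-\delta_{N+1}$.*

**Lemma 4.** *Let $G$ be a fixed symmetric matrix and $t>0$.*

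*(i) If $O$ is a uniformly distributed orthogonal $d\times d$ matrix and $U=\begin{pmatrix}0&O\\O^\top&0\end{pmatrix}$, then*
$$\mathbb P(|\langle U,G\rangle|>t\|G\|_F)\le2\exp(-dt^2/12).$$

*(ii) If $U$ is a fixed symmetric matrix with zero diagonal and $|U_{ij}|\le d^{-1/2}$, and $D$ is a diagonal matrix of independent uniform signs, then*
$$\mathbb P(|\langle DUD,G\rangle|>t\|G\|_F)\le\exp(2-t\sqrt d/4).$$

To prove the theorem, set
$$\rho=\frac{\kappa-1}{\kappa+1},\qquad e_\kappa=e(\kappa)=1-\rho^2,\qquad\lambda=\frac{16}\epsilon,\qquad\delta=\Big(\frac{\epsilon e_\kappa}{176}\Big)^4,\qquad m=2d .$$

**Step 1: choice of the truth.** Take $U$ as in Lemma 4(i), padded with zeros, and let $Z=\lambda U$. For large $c_0$, condition (6) implies $k\le d$ and $\lambda\le d$. Lemma 4(i) then gives
$$\delta_{N+1}\le2(N+1)(80d^2)^{k+1}\exp\Big(-\frac{c\,\epsilon^2d}{\log^2(dN)}\Big)\le\delta ,$$
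where $c>0$ is absolute. The last inequality uses (6) and $e_\kappa\ge1/\kappa$.

Let $\Omega=I-\rho U$. Since $U^2=I_m$, this matrix has condition number $\kappa$, and
$$\Omega_{jj}=1,\qquad\Sigma_{jj}=1/e_\kappa\qquad(j\le m).$$
Its graph has maximum degree at most $d$.

Fix $\sigma^2>1/(1-\rho)$. Given $U$, draw $\mu\sim N(0,\sigma^2I-\Sigma)$ and then $y\sim N(\mu,\Sigma)$. The law of $y$ given $U$ is $N(0,\sigma^2I)$, so $y$ and $U$ are independent. By Lemma 3, the event
$$\mathcal E=\{I_m-\lambda U\notin\mathcal K_y\}$$
has probability at most $\delta$. It is measurable because membership in $\mathcal K_y$ can be tested on countably many $(\theta,\tau)$. We can therefore fix $(U,\mu)$ such that
$$P_\theta(\mathcal E)\le\delta,\qquad\theta=(\Omega\mu,\Omega).\tag{S3}$$

Take $x=(1,z)^\top$, with $z$ a uniform sign, and $\Omega^0=\Omega$. Let $B^0$ have first row $(\Omega\mu)^\top$ and second row zero. For $j\le m$, let $\mathcal M_j$ leave free the first row of $B$, the entry $B_{2j}$, and the nonzero entries of $\Omega^0$. Each $\mathcal M_j$ is row-complete.

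Suppose, for a contradiction, that
$$\operatorname{eff}(\ell,\mathcal M_j)\ge(1+\epsilon)e_\kappa\qquad\text{for all }j\le m.\tag{S4}$$
Below, $\beta,A,H$ are evaluated at $\theta$. We write $r=y-\mu$ and $h=\langle H,I_m\rangle>0$.

**Step 2: efficiency forces $H$ to correlate with $U$.** The estimating function for $B_{2j}$ is $z\beta_j$, and its score is $zr_j$. Both are orthogonal to the scores of the other parameters of $\mathcal M_j$, which are functions of $y$ alone. By (4), $\mathbb E\beta r^\top=-H$. Hence
$$\|\Pi(z\beta_j)\|_2^2=H_{jj}^2/\Sigma_{jj}=e_\kappa H_{jj}^2,$$
and (2) and (S4) give
$$\|\beta_j\|_2\le(1+\epsilon)^{-1/2}H_{jj}\le(1-\epsilon/4)H_{jj}.\tag{S5}$$
The variable $(\Omega r)_j$ has variance one. By the Cauchy–Schwarz inequality,
$$H_{jj}-\rho(HU)_{jj}=-\mathbb E[\beta_j(\Omega r)_j]\le\|\beta_j\|_2 .$$
Summing over $j\le m$ and using $0<\rho<1$, we obtain
$$\langle H,U\rangle\ge\epsilon h/4.\tag{S6}$$

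**Step 3: small size prevents this correlation.** Let $a=\langle A,I_m\rangle$. By Theorem 1, $a\ge0$ and $\mathbb Ea=h$. Outside $\mathcal E$, (3) gives $\langle A,I_m-\lambda U\rangle\ge0$. On $\mathcal E$ we still have $\langle A,U\rangle\le a$, since $A\succeq0$ and $U\preceq I_m$. By (4), (S3) and Hölder's inequality,
$$\langle H,U\rangle\le h/\lambda+\delta^{1/4}\|a\|_{4/3}.\tag{S7}$$

To bound the last norm, consider the direction $v\in\mathcal M_1$ that changes $\Omega$ by $I_m$ and the first row of $B$ by $(I_m\mu)^\top$. By (3),
$$\psi_v=-a-\chi,\qquad\chi=\sum_{j\le m}\beta_jr_j .$$
By (S5) and Hölder's inequality,
$$\|\chi\|_{4/3}\le\sum_{j\le m}\|\beta_j\|_2\|r_j\|_4\le\frac{2h}{\sqrt{e_\kappa}},\qquad\text{so}\qquad\|\psi_v\|_1\le\frac{3h}{\sqrt{e_\kappa}} .$$
The projection $\Pi\psi_v$ is a quadratic polynomial in $y$. Thus (S1) gives
$$\|\Pi\psi_v\|_2^2=\mathbb E[\psi_v\,\Pi\psi_v]\le3\|\psi_v\|_{4/3}\|\Pi\psi_v\|_2 .$$
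Together with (2) and (S4), this yields $\|\psi_v\|_2\le3\|\psi_v\|_{4/3}/\sqrt{e_\kappa}$.

Interpolation gives $\|\psi_v\|_{4/3}^2\le\|\psi_v\|_1\|\psi_v\|_2$. Therefore $\|\psi_v\|_{4/3}\le9h/e_\kappa$, and $\|a\|_{4/3}\le11h/e_\kappa$. Substituting in (S7),
$$\langle H,U\rangle\le\epsilon h/16+\epsilon h/16=\epsilon h/8 ,$$
which contradicts (S6). So (7) holds for some $\mathcal M_j$.

By Lemma 1, the efficiency is continuous in $B^0$. The strict inequality (7) thus survives a small perturbation that makes every free entry of $B^0$ nonzero. ∎

## Proof of Theorem 3

Rescale the loss so that $H(I)=I$. For large $c_1$, condition (8) implies $k\le d$ and $d\ge216$.

**Step 1: the graph.** Let $d_0=d/3$, and let $O$ be an orthogonal $d_0\times d_0$ matrix with entries $\pm d_0^{-1/2}$. Such a matrix exists because $d_0$ is a power of two. Put
$$U_0=\begin{pmatrix}0&O\\O^\top&0\end{pmatrix},\qquad D_0=\begin{pmatrix}I&0\\0&-I\end{pmatrix},$$
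$$U_1=\frac{U_0\otimes I\otimes I+D_0\otimes U_0\otimes I+D_0\otimes D_0\otimes U_0}{\sqrt3}.$$
As in the signed hypercube of Huang [2019], the three summands anticommute, so $U_1^2=I$. The nonzero entries of $U_1$ are $\pm d^{-1/2}$. Its graph is the Cartesian product of three copies of $K_{d_0,d_0}$, which is bipartite and $d$-regular, with $(2d_0)^3\le q$ vertices.

Let $U\in\mathbb S^q$ be block diagonal, with as many copies of $U_1$ as fit and zeros elsewhere. At least half of the vertices are covered, so its edge set $E$ satisfies $|E|\ge qd/4$.

Apply Lemmas 3 and 4(ii) with $m=q$ and $Z=100\,DUD$. By (8),
$$\delta_{N+1}\le(N+1)(20q^2)^{k+1}\exp\big(2-c\sqrt d/\log(qN)\big)<1 .$$
After replacing $U$ by $DUD$ for a suitable $D$, there is a $y$ such that $\mathcal K_y$ contains $I\pm100U$ and all positive semidefinite matrices. Set
$$\Omega^0=I-\rho U,\qquad\rho=\frac{\kappa-1}{\kappa+1},\qquad\alpha=1-\rho .$$

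**Step 2: the weight matrix is nearly constant.** Let $\Phi=\Phi_\Omega$ be minus the derivative of $H$ at $\Omega$, viewed as a linear map on $\mathbb S^q$. The vector $g$ does not change in the direction $(My,M)$, so
$$\langle A,M\rangle=\tfrac12g^\top\Phi(M)g-\langle\nabla\phi,M\rangle .$$
As $b$ varies, $g$ takes every value. Hence $M\in\mathcal K_y$ implies $\Phi(M)\succeq0$ and $\langle\nabla\phi,M\rangle\le0$ at every $\Omega$. In particular, $\Phi$ preserves positive semidefiniteness, $\nabla\phi\preceq0$, and
$$\pm\Phi(U)\preceq\Phi(I)/100 .$$

Under $P_\theta$ we have $g\sim N(0,\Omega)$. So (4) reads
$$\tfrac12\langle\Phi(M),\Omega\rangle-\langle\nabla\phi,M\rangle=\langle H,M\rangle\qquad\text{for all }M .$$
This says that $H$ is the gradient of $-\langle H(\Omega),\Omega\rangle-2\phi(\Omega)$. Therefore $\Phi$ is self-adjoint, and the same identity gives $\Phi(\Omega)=2H+2\nabla\phi\preceq2H$.

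Along $\Omega_t=I-tU$, $0\le t\le\rho$, it follows that
$$0.99\,\Phi(I)\preceq\Phi(\Omega_t)\preceq2H,\qquad\pm\frac{d}{dt}H(\Omega_t)=\pm\Phi(U)\preceq\frac2{99}H(\Omega_t).$$
Applying Grönwall's inequality to each quadratic form of $H(\Omega_t)$, we find at $\Omega^0$ that $\|H-I\|\le0.03$ and $\Phi(I)\preceq3I$.

Positivity of $\Phi$ now gives $\|\Phi(\Delta)\|\le3\|\Delta\|$, so all eigenvalues of $\Phi$ lie in $[-3,3]$. Since $\Phi$ is self-adjoint,
$$\|H-I\|\le0.03,\qquad\|\Phi(\Delta)\|_F\le3\|\Delta\|_F .\tag{S8}$$

**Step 3: the asymptotic covariance.** We now drop the superscript $0$. Let $\mathcal L$ be the space of symmetric matrices supported on the diagonal and $E$, so that $\dim\mathcal L=\nu$.

As in the proof of Proposition 1, the directions $(C\Delta,\Delta)$ with $\Delta\in\mathcal L$ separate from the directions $(\dot B,0)$ by parity in $r$. For the former, put $\eta=\Omega^{1/2}r\sim N(0,I)$. Up to centering, the estimating function is $\frac12\eta^\top(\mathcal T\Delta)\eta$ and the score is $-\frac12\eta^\top(\mathcal S\Delta)\eta$, where
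$$\mathcal S\Delta=\Sigma^{1/2}\Delta\Sigma^{1/2},\qquad
\mathcal T\Delta=\Sigma^{1/2}\Delta H\Omega^{1/2}+\Omega^{1/2}H\Delta\Sigma^{1/2}-\Omega^{1/2}\Phi(\Delta)\Omega^{1/2}.$$
On $\mathcal L$ we thus have
$$F(\Delta,\Delta)=\tfrac12\|\mathcal S\Delta\|_F^2,\qquad V(\Delta,\Delta)=\tfrac12\|\mathcal T\Delta\|_F^2,$$
$$J(\Delta,\Delta')=\tfrac12\langle\Sigma\Delta H+H\Delta\Sigma-\Phi(\Delta),\Delta'\rangle .$$
By (S8), $\|J\|\le3/\alpha$. The second-order term of $\operatorname{Error}(\Omega+\Delta)$ is $F(\Delta,\Delta)$. Hence
$$\mathcal R(\ell)=\operatorname{Tr}(FJ^{-1}VJ^{-1})=\sum_{i=1}^\nu\sigma_i^{-2},\tag{S9}$$
where the $\sigma_i$ are the singular values of $V^{-1/2}JF^{-1/2}$.

The $\sigma_i$ are canonical correlations, so $\mathcal R(\ell)\ge\nu$. This proves the theorem when $\alpha>0.02$, because then $\kappa<100$. Assume from now on that $\alpha\le0.02$.

**Step 4: many canonical correlations are small.** Let $\mathcal L_E$ consist of the zero-diagonal matrices in $\mathcal L$. Let $\mathcal U$ be the self-adjoint compression of $\Delta\mapsto U\Delta U$ to $\mathcal L_E$.

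In the orthonormal basis indexed by edges, the entry of $\mathcal U$ for $ij$ and $i'j'$ is $U_{ii'}U_{jj'}+U_{ij'}U_{ji'}$. At most one of these terms is nonzero, since the graph has no triangle. The squared norm of column $ij$ is therefore $d^{-2}$ times the number of closed walks of length four that begin with the step $i\to j$.

We count these walks by their second step.

- If it returns to $i$, there are $d$ completions.
- If it is one of the other $d_0-1$ steps in the same factor of the product, there are $d_0$ completions.
- If it is one of the $d-d_0$ steps in another factor, there are two completions.

The total is at most $d_0^2+3d$. Thus $\|\mathcal U\|_F^2\le(1/9+3/d)|E|\le|E|/8$.

Let $\mathcal L_1$ be spanned by the eigenvectors of $\mathcal U$ with eigenvalues in $[-3/4,3/4]$. Its codimension $j_0$ in $\mathcal L$ satisfies $j_0\le2|E|/9+q\le\nu/3$.

Let $P_\pm$ project onto the eigenspaces of $U$ for the eigenvalues $\pm1$. For $\Delta\in\mathcal L_1$, bipartiteness gives $\operatorname{Tr}(U\Delta^2)=0$. Hence
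$$\|P_+\Delta P_\pm\|_F^2=\tfrac14\big(\|\Delta\|_F^2\pm\langle\Delta,\mathcal U\Delta\rangle\big)\ge\tfrac1{16}\|\Delta\|_F^2 .$$
We have $\Omega P_+=\alpha P_+$ and $\Omega P_-=(1+\rho)P_-$. Consequently $\|\mathcal S\Delta\|_F\ge\|\Delta\|_F/(4\alpha)$. By (S8),
$$\|\mathcal T\Delta\|_F\ge\|P_+(\mathcal T\Delta)P_-\|_F\ge\Big(\frac{0.22}{\sqrt\alpha}-6\sqrt\alpha\Big)\|\Delta\|_F\ge\frac{\|\Delta\|_F}{10\sqrt\alpha}.$$

By the min–max principle, all but $j_0$ singular values of $F^{-1/2}$ are at most $6\alpha$, and all but $j_0$ singular values of $V^{-1/2}$ are at most $15\sqrt\alpha$. Since $\|J\|\le3/\alpha$, the product inequality for singular values shows that all but $2j_0$ of the $\sigma_i$ are at most $270\sqrt\alpha$. By (S9) and $\kappa\le2/\alpha$,
$$\mathcal R(\ell)\ge\frac{\nu}{3\cdot270^2\,\alpha}\ge c_2\kappa\nu .\qquad∎$$

## Proofs of Lemmas 1–4

**Proof of Lemma 1.** Near any point of $\Theta$, a convex function and its subgradients are bounded in terms of its values at finitely many nearby points. So (A1) gives the stated bound, and one-sided directional derivatives commute with expectations.

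Write $R_\theta(\theta')=\mathbb E_\theta\ell(y;\theta')$. For each coordinate direction $v$, the sum of the one-sided derivatives of $\ell(y;\cdot)$ at $\theta$ in the directions $v$ and $-v$ is nonnegative. Its mean is zero, because $R_\theta$ is differentiable at $\theta$. Hence all partial derivatives exist for almost every $y$, which for a convex function implies differentiability.

The measures $P_\theta$ have the same null sets. Thus $\nabla R_\theta(\theta')=\mathbb E_\theta\nabla\ell(y;\theta')$ for every $\theta'$, and this vanishes at $\theta'=\theta$. It follows that
$$\frac1t\nabla R_\theta(\theta+tw)=\mathbb E_\theta\Big[\frac1t\Big(1-\frac{dP_{\theta+tw}}{dP_\theta}\Big)\nabla\ell(y;\theta+tw)\Big].$$
Gradients of a convex function converge along any sequence tending to a point of differentiability. By dominated convergence, the right side tends to $-\mathbb E_\theta[s_w\nabla\ell(y;\theta)]$ as $t\to0$. This is the formula for the Hessian. The same convergence gives the continuity of $J$ and $V$, and that of $F$ is immediate. ∎

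**Proof of Lemma 2.** In this proof $\mathbb E$ is the average over $w\in\{\pm1\}^m$. A *density* is a nonnegative function of $w$ with mean one.

*Factorization.* For each $w$, choose a feasible point projecting to $ww^\top$. Let $u_j(w)$ be the value at this point of the vector or matrix in constraint $j$. We shrink the constraints as follows.

- For a constraint of the first kind, replace the convex set by the convex hull of the $u_j(w)$. Let $\mathcal F_j$ be the set of densities that are affine functions of $u_j(w)$.
- For a matrix inequality, also require the range to lie in that of $\bar u_j=\mathbb Eu_j$. Let $\mathcal F_j$ consist of the constant $1$ and the densities $f_v(w)=v^\top u_j(w)v$, where $v$ is in the range of $\bar u_j$ and $v^\top\bar u_jv=1$.

The chosen points remain feasible. Their average maps into the relative interior of every shrunken set.

Let $T$ be an affine function that is nonnegative on $Q$. Under the relative interior condition, the problem of minimizing $T$ over the shrunken program has no duality gap, and its dual optimum is attained [Rockafellar, 1970, Corollary 31.2.1]. This gives affine functions $T_j$, nonnegative on the respective shrunken sets, with
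$$T(ww^\top)=\sum_jT_j(u_j(w))\qquad\text{for all }w .$$
For a matrix inequality, the spectral theorem writes $T_j(u_j(w))$ as a nonnegative combination of at most $k+1$ members of $\mathcal F_j$. Hence
$$T(ww^\top)=\sum_{i\le N(k+1)}c_if_i(w),\qquad c_i\ge0,\quad f_i\in\bigcup_j\mathcal F_j,\quad\sum_ic_i=T(I).\tag{S10}$$

*Bounded densities.* Let $f\le R$ be a density, and let $G_f$ be the off-diagonal part of $\mathbb E[f\,ww^\top]$. Apply Hölder's inequality and (S1) with $t=\log R\ge2$:
$$\|G_f\|_F^2=\mathbb E[f\,w^\top G_fw]\le R^{1/t}\,t\sqrt2\,\|G_f\|_F .$$
So $\|G_f\|_F\le4\log R$. Put $\pi(w)=w^\top Zw$. Then $|\pi|\le m^2$ and $\mathbb E[f\pi]=\langle Z,G_f\rangle$.

Let $\eta=1/(4m^2)$. Every subset of $\mathcal F_j$ that is $\eta$-separated in $L^1$ has at most $(5/\eta)^{k+1}$ elements. For the first kind of constraint, this is the volume bound in a normed space of dimension at most $k+1$. For the second kind, the Cauchy–Schwarz inequality gives
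$$\mathbb E|f_v-f_{v'}|\le2\{(v-v')^\top\bar u_j(v-v')\}^{1/2},$$
and we apply the volume bound in dimension at most $k$.

For each $j$, take a maximal $\eta$-separated subset of $\{f\in\mathcal F_j:f\le R\}$. By a union bound, with probability at least $1-\delta_N$, all these functions satisfy $|\mathbb E[f\pi]|\le1/4$. On this event,
$$|\mathbb E[f\pi]|\le\tfrac14+\eta m^2=\tfrac12\qquad\text{for every }f\in\bigcup_j\mathcal F_j\text{ with }f\le R .\tag{S11}$$
The event does not depend on $T$.

*Conclusion.* Since $\mathbb E\pi=0$ and $\mathbb E[\pi\,ww^\top]=2Z$,
$$T(I\pm Z)=T(I)\pm\tfrac12\mathbb E[T(ww^\top)\pi].$$
If $T(I)=0$, then $T(ww^\top)$ vanishes identically, and so $T(I\pm Z)=0$.

Otherwise normalize $T(I)=1$. The density $T(ww^\top)$ is a linear combination of $1$ and the products $w_iw_j$, $i<j$. Each coefficient has absolute value at most one, so $T(ww^\top)\le m^2$. A term of (S10) with $\max f_i>R$ therefore has $c_i\le m^2/R$. Using (S11) for the remaining terms,
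$$|\mathbb E[T(ww^\top)\pi]|\le\tfrac12+N(k+1)m^4/R=\tfrac32 .$$
Thus $T(I\pm Z)\ge0$ for every affine $T$ that is nonnegative on $Q$. Since $Q$ is convex, the lemma follows by separation. ∎

**Proof of Lemma 3.** Fix $y$ such that $\mathcal K_y$ contains the positive semidefinite cone, as Theorem 1 allows. Put $\theta_*=(0,I)$ and $t_*=\ell(y;\theta_*)+1$. For a positive integer $\tau$, let
$$Q_\tau=\{M\in\mathbb S^m:\ (\theta_*+\tau(My,M),t,\zeta)\text{ is feasible in (5) for some }\zeta\text{ and some }t\le t_*\}.$$
This is a projection of the feasible set of a program of size $(k,N+1)$. It contains every $ww^\top$, since $ww^\top\in\mathcal K_y$.

By Lemma 2 and the reverse Fatou lemma, with probability at least $1-\delta_{N+1}$, both matrices $I_m\pm Z$ lie in the closure of $Q_\tau$ for infinitely many $\tau$. Fix such a $Z$.

Let $\xi$ be any subgradient of $\ell(y;\cdot)$ at any $\theta\in\Theta$. The right side of (5) defines an extended-valued convex function on all of $\mathbb R^q\times\mathbb S^q$. It agrees with $\ell(y;\cdot)$ near $\theta$, so $\xi$ is a global subgradient of it. Consequently, for $M$ in $Q_\tau$, and hence in its closure,
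$$t_*\ge\ell(y;\theta)+\langle\xi,\theta_*-\theta\rangle+\tau\langle\xi,(My,M)\rangle .$$
Take $M=I_m\pm Z$ and let $\tau\to\infty$ along the values found above. We obtain $\langle\xi,(My,M)\rangle\le0$. This holds for all $\theta$ and $\xi$, so $M\in\mathcal K_y$. ∎

**Proof of Lemma 4.** (i) Let $\Gamma=OP$ be the polar decomposition of a $d\times d$ standard Gaussian matrix. Then $O$ is uniformly distributed and independent of $P$, and $\mathbb EP=\gamma I$ for a scalar $\gamma$.

We have $\mathbb E\operatorname{Tr}P^2=d^2$ and $\mathbb E\operatorname{Tr}P^4=d^2(2d+1)\le3d^3$. Hölder's inequality gives $(\mathbb E\operatorname{Tr}P^2)^3\le(\mathbb E\operatorname{Tr}P)^2\,\mathbb E\operatorname{Tr}P^4$, so $\gamma^2\ge d/3$.

Let $G_{12}$ be the upper right block of $G$, so that $\langle U,G\rangle=2\langle O,G_{12}\rangle$. Since $\mathbb E[\Gamma\mid O]=\gamma O$, Jensen's inequality gives, for all real $s$,
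$$\mathbb E\exp(s\langle U,G\rangle)\le\exp(2s^2\|G_{12}\|_F^2/\gamma^2)\le\exp(3s^2\|G\|_F^2/d).$$
The claim follows from Chernoff's bound.

(ii) The variable $W=\langle DUD,G\rangle$ is a quadratic polynomial in the signs, with $\|W\|_2\le\sqrt{2/d}\,\|G\|_F$. Put $s=t\sqrt d/4$. If $s<2$, the stated bound exceeds one. If $s\ge2$, Markov's inequality and (S1) give
$$\mathbb P(|W|>t\|G\|_F)\le(\sqrt2/4)^s\le\exp(-s).\qquad∎$$
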